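\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Proof of the Capacity Theorem for Semi-Quantitative Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In semi-quantitative group testing (SQGT), each test reports a quantized sum of the sample amounts of the positives. We give a short, self-contained proof of the SQGT capacity theorem of Emad and Milenkovic. The setting is theirs: noiseless non-adaptive tests, fixed alphabets, a fixed and known number $m$ of positives, and vanishing average error probability. The capacity is $1/m$ times the largest entropy of a test outcome under i.i.d.\ sample amounts. Achievability takes one union bound and the law of large numbers. The converse, valid for every test matrix, is a single chain of entropy inequalities. For equidistant thresholds, we also reprove their explicit code construction and correct the constant in their probabilistic one.
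\end{abstract}

\section{Introduction}
Group testing (GT) locates a few ``positives'' in a large population by examining pools of subjects. A test in Dorfman's model~\cite{D43} detects whether a pool contains a positive, while a test in the adder model counts the positives. Semi-quantitative group testing (SQGT), introduced by Emad and Milenkovic~\cite{EM12}, covers both. Subjects may enter a pool in different amounts, and the total amount contributed by the positives is observed through a quantizer.

The main theorem of~\cite{EM12}, Theorem~1 there, determines the capacity of noiseless non-adaptive SQGT for a fixed number of positives. For its proof, the reader is referred to the theory of screening experiments of Malyutov and D'yachkov; see~\cite{M78,MM80,D04} and the account in~\cite[Ch.~4]{AJS19}. Two later treatments of achievability are also available. Atia and Saligrama~\cite{AS12} bound the error of maximum-likelihood decoding by Gallager's function, and then expand that function near zero. Scarlett and Cevher~\cite{SC17} construct a decoder that compares an information density with a threshold for each partition of a candidate set, and analyze it by a change of measure and concentration. The customary converse uses Fano's inequality. For an arbitrary test matrix it must also deal with the dependence among the entries of the positives, which are sampled from each row without replacement.

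Our proof makes two simplifications. For achievability, we compute the exact probability that a competing set reproduces the test results, given the codewords of the positives. No error exponent, typical set or decoding threshold is then needed. For the converse, we feed the code with subjects drawn \emph{with} replacement. Every test then has exactly i.i.d.\ inputs, and on the event that a correctly decoded set is drawn, the vector of results is exactly uniform. This removes both Fano's inequality and the approximation of the law of each test. The whole proof uses only the weak law of large numbers and the basic rules for entropy. It does rely on the tests being noiseless, whereas the works above allow noise.

Several ingredients are inherited. Random matrices and the classification of competing sets by their overlap with the true set are common to the earlier proofs. The monotonicity in Step~1 is a form of Han's inequality~\cite{H78}, and its use in GT is explained in~\cite[Ch.~4]{AJS19}. Conditioning before taking the union bound is the idea of the random-coding union bound~\cite{PPV10}. Passing between sampling with and without replacement is a familiar device in achievability bounds for random access~\cite{P17,LFP22}. The zero-error version of the converse is the entropy bound for separable codes~\cite[Prop.~1]{DPSV17}.

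Section~\ref{sec:model} fixes the model, and Section~\ref{sec:capacity} contains the complete proof of the capacity theorem. Section~\ref{sec:construction}, on which that proof does not depend, treats the two code constructions of~\cite{EM12}.

\section{Semi-quantitative Group Testing}\label{sec:model}
We write $[k]=\{0,1,\ldots,k-1\}$ and take logarithms to base $2$. The integers $m\geq1$ and $q,Q\geq2$ are fixed.

There are $N\geq m$ subjects and $n$ tests. A \emph{code} is an $n\times N$ matrix over $[q]$ whose $(k,j)$ entry is the amount of subject $j$ used in test $k$. Its columns are the \emph{signatures} of the subjects. The quantizer is given by a vector $\boldsymbol{\eta}$ of integer thresholds $0=\eta_0<\eta_1<\cdots<\eta_Q$, with $\eta_Q>m(q-1)$. A test in which the $m$ positives have amounts $t_1,\ldots,t_m$ returns
\[
f(t_1,\ldots,t_m)=r\quad\text{if}\quad \eta_r\leq t_1+\cdots+t_m<\eta_{r+1}.
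\]
The capacity proof uses only the fact that $f$ is symmetric in its arguments.

\begin{defin}
The \emph{syndrome} of a set of subjects is the vector of test results obtained when these subjects are the positives. A \emph{test design} consists of thresholds, a code, and a decoder that maps syndromes to $m$-sets of subjects. Its \emph{rate} is $(\log N)/n$. Its \emph{average error probability} $P_e$ is the fraction of the $\binom Nm$ possible sets of positives that are decoded incorrectly.
\end{defin}

Randomized designs need no separate treatment, since fixing the randomness at its best value does not increase $P_e$.

\section{Capacity of SQGT}\label{sec:capacity}
Let $t_1,\ldots,t_m$ be i.i.d.\ with distribution $P_T$ on $[q]$, and let $y=f(t_1,\ldots,t_m)$. For $0\leq i\leq m$, set
\begin{align*}
I_i&=I(t_1,\ldots,t_i\,;\,t_{i+1},\ldots,t_m,y)\\
&=H(y\mid t_{i+1},\ldots,t_m).
\end{align*}
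The second equality holds because the $t_j$ are independent and determine $y$. In particular, $I_0=0$ and $I_m=H(y)$.

\begin{defin}[{\cite[Def.~2]{EM12}}]
The \emph{capacity} of SQGT is
\[
C=\sup_{P_T,\boldsymbol{\eta}}\ \min_{1\leq i\leq m}\frac{I_i}{i}.
\]
\end{defin}

\begin{theorem}\label{thm:main}
For noiseless non-adaptive SQGT with fixed $m$, $q$ and $Q$, the following hold.
\begin{enumerate}
\item[(a)] $C=\sup_{P_T,\boldsymbol{\eta}}H(y)/m$.
\item[(b)] If $0<R<C$, there are test designs with $n$ tests and $N=\lceil2^{nR}\rceil$ subjects for which $P_e\to0$ as $n\to\infty$.
\item[(c)] Every sequence of test designs with $n\to\infty$ and $P_e\to0$ satisfies $\limsup\,(\log N)/n\leq C$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1 (the formula).} For $1\leq i\leq m$,
\begin{align*}
I_i-I_{i-1}&=I(t_i\,;y\mid t_{i+1},\ldots,t_m)\\
&=H(t_1)-H(t_1\mid y,t_{i+1},\ldots,t_m),
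\end{align*}
by independence and the symmetry between $t_i$ and $t_1$. As $i$ grows, the last entropy is conditioned on fewer variables, so these increments do not increase. Neither does $I_i/i$, the average of the first $i$ of them. Hence $\min_i I_i/i=H(y)/m$, which proves (a).

\textbf{Step 2 (achievability).} Choose $P_T$ and $\boldsymbol{\eta}$ with $I_i>iR$ for $1\leq i\leq m$, and draw the entries of the code independently from $P_T$. Call an $m$-set \emph{ambiguous} if another $m$-set has the same syndrome. A decoder that returns any $m$-set with the observed syndrome errs only on ambiguous sets. By symmetry, the expected fraction of ambiguous sets is the probability that $\mathcal D=\{1,\ldots,m\}$ is ambiguous. It suffices to show that this probability tends to zero.

For $\mathbf t\in[q]^m$ and nonempty $\mathcal J\subseteq\mathcal D$, let $p_{\mathcal J}(\mathbf t)$ be the probability that $f(\mathbf t)$ is unchanged when the coordinates in $\mathcal J$ are redrawn independently from $P_T$. This is the conditional probability of the outcome $f(\mathbf t)$ given the coordinates outside $\mathcal J$. So, for $\mathbf t$ with i.i.d.\ coordinates of law $P_T$, it is almost surely positive and
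\begin{equation}\label{eq:mean}
\mathbb E\,[-\log p_{\mathcal J}(\mathbf t)]=I_{|\mathcal J|}.
\end{equation}

Condition on the amounts $\mathbf t^{(1)},\ldots,\mathbf t^{(n)}\in[q]^m$ of the members of $\mathcal D$ in the $n$ tests. Any other $m$-set arises by replacing a nonempty $\mathcal J\subseteq\mathcal D$ with $|\mathcal J|$ outside subjects, and these can be chosen in at most $N^{|\mathcal J|}$ ways. Their entries are fresh draws from $P_T$. The conditional probability that $\mathcal D$ is ambiguous is therefore at most
\begin{equation}\label{eq:union}
\sum_{\emptyset\neq\mathcal J\subseteq\mathcal D}N^{|\mathcal J|}\prod_{k=1}^n p_{\mathcal J}(\mathbf t^{(k)}).
\end{equation}
By \eqref{eq:mean} and the law of large numbers, $1/n$ times the logarithm of the term indexed by $\mathcal J$ converges in probability to $|\mathcal J|R-I_{|\mathcal J|}<0$. There are only $2^m-1$ terms, so \eqref{eq:union} tends to zero in probability. The conditional probability is also at most $1$, so its expectation tends to zero. This proves (b).

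\textbf{Step 3 (the converse).} Take any design with $P_e<1$, and let $\mathcal G$ be the family of correctly decoded $m$-sets. Its members have distinct syndromes, and $|\mathcal G|=(1-P_e)\binom Nm$.

Draw $m$ subjects independently and uniformly, allowing repetitions. Let $y_k$ be the value of $f$ at their $m$ entries in row $k$, and let $\mathbf y=(y_1,\ldots,y_n)$. The $m$ entries are i.i.d., with law given by the symbol frequencies of row $k$. Thus $H(y_k)\leq mC$ by (a).

Let $E$ be the event that the subjects drawn are distinct and form a member of $\mathcal G$. It has probability $m!\,|\mathcal G|/N^m$, and given $E$, the vector $\mathbf y$ is uniform on $|\mathcal G|$ values. Consequently,
\begin{align}
\frac{m!\,|\mathcal G|}{N^m}\log|\mathcal G|&\leq H(\mathbf y\mid\mathbf 1_E)\leq H(\mathbf y)\nonumber\\
&\leq\sum_{k=1}^nH(y_k)\leq nmC.\label{eq:converse}
\end{align}
If $P_e\to0$ and $N\to\infty$, the left side is $(1-o(1))\,m\log N$. Along any subsequence with bounded $N$, the rate tends to zero. This proves (c).
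\end{proof}

When the thresholds are prescribed, the same proof applies with all suprema taken over $P_T$ alone. The following remarks are not needed for the proof.

\begin{remark}
The converse in~\cite{EM12} is phrased as ``asymptotically $R<C$.'' For the limiting rate, this must be read as $R\leq C$. Indeed, for $m=1$ and $q=Q=2$ we have $C=1$, and the code consisting of all $2^n$ binary columns has rate $1$ and no errors.
\end{remark}

\begin{remark}
Like the random ensemble of~\cite{EM12}, Step~2 permits repeated signatures. They can be removed at no cost in rate. If a subject has a twin, all but an $O(1/N)$ fraction of the $m$-sets containing it are ambiguous. Hence only $o(N)$ subjects have twins, and after deleting them the fraction of ambiguous sets still tends to zero.
\end{remark}

\begin{remark}
Part (c) cannot in general be strengthened to say that $P_e\to1$ above capacity. Let $m=2$, $q=3$ and $Q=4$, and let $P_T=(a,b,c)$. For $H(y)=2$, the quantizer must split $\{0,\ldots,4\}$ into four intervals of probability $1/4$. Reflecting the alphabet if necessary, we may assume that $\{0\}$ and $\{1\}$ are two of them. Then $a^2=2ab=1/4$, so the sum $2$ has probability $b^2+2ac=5/16>1/4$, a contradiction. By compactness, $C<1$.

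Now take as signatures the nonzero vectors of $\{0,1\}^n$ and of $\{0,2\}^n$, with thresholds $1,2,3,5$. The rate tends to $1$. More than half of all pairs have one signature of each kind, and these pairs have distinct syndromes. So $P_e<1/2$ is attainable above capacity.
\end{remark}

\section{Code Construction for SQGT}\label{sec:construction}
The other two theorems of~\cite{EM12} concern zero-error identification of at most $u$ positives. In this section $\eta_r=r\eta$, with $\eta\leq q-1$ and $\eta_Q>u(q-1)$. A test whose total amount is $s$ then returns $\lfloor s/\eta\rfloor$.

\subsection{Combinatorial Construction}
A binary code is \emph{$u$-disjunct}~\cite{KS64} if the support of no column lies in the union of the supports of at most $u$ other columns. The next statement is a case of a later result of Emad and Milenkovic~\cite[Thm.~2]{EM14}, and we claim no novelty for it.

\begin{theorem}
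Let $\mathbf C_b$ be a binary $u$-disjunct code. Let $w_1,\ldots,w_K$ be positive integers, at most $(q-1)/\eta$, such that different sets of at most $u$ indices give different sums of weights. Then the code $[\eta w_1\mathbf C_b,\ldots,\eta w_K\mathbf C_b]$ identifies every set of at most $u$ positives.
\end{theorem}

\begin{proof}
Call a column of $\mathbf C_b$ active if one of its multiples is the signature of a positive. At most $u$ columns are active. The syndrome is a linear combination of them, and each coefficient is the sum of the weights with which that column occurs.

By disjunctness, the active columns are exactly those whose support lies in the support of the syndrome. Also by disjunctness, each active column has a $1$ in a row where the other active columns vanish. The test result in that row is its coefficient, which determines the weights.
\end{proof}

The choice $w_j=1+u+\cdots+u^{j-1}$ gives~\cite[Thm.~2]{EM12}. These weights are distinct, which suffices for $u=1$, and for $u\geq2$ each exceeds the sum of its predecessors.

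\subsection{Probabilistic Construction}
A code is \emph{SQ-disjunct}~\cite{EM12} if the following holds for all sets $\mathcal X,\mathcal Z$ of at most $u$ columns: whenever the syndrome of $\mathcal X$ is coordinatewise at most that of $\mathcal Z$, we have $\mathcal X\subseteq\mathcal Z$. Call $(x_0,\ldots,x_u)\in[q]^{u+1}$ \emph{separating} if $\lfloor x_0/\eta\rfloor>\lfloor(x_1+\cdots+x_u)/\eta\rfloor$. This says that $x_1+\cdots+x_u<\eta\lfloor x_0/\eta\rfloor$, so the fraction of separating vectors is
\[
\pi=q^{-(u+1)}\sum_{x=0}^{q-1}\binom{\eta\lfloor x/\eta\rfloor+u-1}{u}.
\]

\begin{theorem}\label{thm:random}
Let $N>u$, $\epsilon>0$ and $\gamma=1/(1-\pi)$. If
\[
\frac{\log N}{n}\leq\frac{\log\gamma}{u+1}+\frac{\log(\epsilon\,u!)}{n(u+1)},
\]
then a code with independent uniform entries is SQ-disjunct with probability at least $1-\epsilon$.
\end{theorem}

\begin{proof}
Syndromes are monotone under inclusion of sets. So if the code is not SQ-disjunct, some column and some $u$ other columns have no separating row. This event has probability at most $N\binom{N-1}{u}(1-\pi)^n\leq N^{u+1}\gamma^{-n}/u!\leq\epsilon$.
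\end{proof}

\begin{remark}
Theorem~\ref{thm:random} corrects~\cite[Thm.~3]{EM12}, which is false as printed. There $\gamma=q^{u+1}/A$, and $A$ is computed by counting separating rows, although the failure event involves the non-separating ones. For $q=3$, $\eta=1$, $u=3$ and $Q=7$, the printed formula gives $A=4$, and the number of separating rows is $5$. Either value makes $\gamma>16$, which would yield SQ-disjunct codes with $N=2^n$ for large $n$. The triples of columns of such a code have distinct syndromes, so $\binom{2^n}{3}\leq7^n$. This fails for large $n$.
\end{remark}

\end{document}
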